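\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Regret}{\mathcal{R}}
\newcommand{\hmu}{\hat{\mu}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Network Utility Maximization with Unknown Utilities: A Short Proof of the Optimal Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit network utility maximization with agents that earn Bernoulli rewards of unknown means once their share of a resource reaches an unknown common threshold. Verma and Hanawal showed that their algorithm ONUM-ST has the optimal logarithmic regret whenever its search for the threshold succeeds. Their argument relies on the regret theorem for multiple-play Thompson Sampling, whose proof is long. We give a short direct proof that uses no earlier regret theorem and no estimate of binomial tails. Each of the two hardest steps becomes one application of the Cauchy--Schwarz inequality. The proof also lowers the remainder from $O((\log T)^{2/3})$ to $O(\sqrt{\log T})$.
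\end{abstract}

\section{Introduction}

In Network Utility Maximization (NUM) \cite{Kelly}, an operator divides a budget $C$ among $K$ agents with utilities $U_1,\dots,U_K$ by solving
\[
\max_{x_1,\dots,x_K\ge0}\ \sum_{i=1}^K U_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^K x_i\le C .
\]
Verma and Hanawal \cite{VH} studied a version in which the utilities must be learned. Agent $i$ earns a Bernoulli reward of mean $\mu_i$ if its share reaches a threshold, and earns nothing otherwise. When the threshold is common to all agents, the budget suffices for some number $M$ of them. The algorithm ONUM-ST finds $M$ by binary search and then selects $M$ agents per round by Thompson Sampling.

The main theorem of that paper \cite[Theorem~2]{VH} says that the search succeeds with probability at least $1-\delta$, and that the expected regret over $T$ rounds is then at most
\begin{multline}\label{eq:source}
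W_\delta\log_2(K)\Delta_m+O\big((\log T)^{2/3}\big)\\
+\sum_{i>M}\frac{(\mu_M-\mu_i)\log T}{d(\mu_i,\mu_M)},
\end{multline}
in notation recalled below. The first term pays for the search. The other two, which hold nearly all the difficulty, are quoted from Komiyama, Honda and Nakagawa \cite{KHN}.

We prove \eqref{eq:source} from first principles, for the same algorithm and under the same hypotheses. Section~\ref{ssec:analysis} contains three simplifications.
\begin{itemize}
\item In Lemma~\ref{lem:odds}, the expected posterior odds of a wrong estimate are bounded by a geometric series. This replaces the binomial estimates of \cite{AG}.
\item In Lemma~\ref{lem:strong}, a few lines show that an agent better than the $M$-th is left out $O(1)$ times in expectation. This replaces the analysis of simultaneous draws in \cite{KHN}.
\item In Lemma~\ref{lem:weak}, posterior samples are compared with two levels. A crude form of Lemma~\ref{lem:odds} then suffices, and the remainder improves to $O(\sqrt{\log T})$.
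\end{itemize}
The proof covers tied means and means equal to one. It also accounts for the observations that ONUM-ST keeps from its search, whereas the theorem of \cite{KHN} starts from uniform priors. We do not treat the separate algorithm of \cite{VH} for unequal thresholds.

\subsection{Related Work}

The threshold search comes from work on censored semi-bandits \cite{CSB}. The extended version of that work \cite{CSB2} also relies on \cite{KHN} for the common-threshold case.

For a single play per round, Thompson Sampling was proved optimal in \cite{KKM} and \cite{AG}. The key estimate of Agrawal and Goyal \cite[Lemma~4]{AG} bounds the expected reciprocal of a posterior tail. Its proof cuts a sum into four ranges and invokes sharp bounds on partial binomial sums. A simpler single-play analysis is given in \cite{BSH}, but for a modified algorithm.

With several plays one must also show that the best arms are rarely displaced. The proof in \cite{KHN} builds on the techniques of \cite{AG} and bounds four error terms. Two of them concern displacement and are shown to be $O(\log\log T)$. Luedtke, Kaufmann and Chambaz \cite{LKC} gave another proof, in a more general model. They bound the number of displacements by $o(\log T)$, using an information-theoretic lower bound on the plays of the other arms.

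Several of our steps are borrowed. Identity \eqref{eq:gap} is the regret decomposition used in \cite{LKC}. Inequality \eqref{eq:charge} and the comparison in Lemma~\ref{lem:cutoff} follow \cite{AG}, as adapted to several plays in \cite{KHN}. The idea that independent samples rarely exceed a level together is from \cite{KHN}. Lemma~\ref{lem:search} follows \cite{VH,CSB}, with attention to rounding. Bounding a posterior normalizer by restricting the integral and using convexity is familiar from Bayesian asymptotics \cite{GGV}. Lemma~\ref{lem:tail} combines Chernoff's method with the monotone hazard rate of log-concave densities \cite{BB}. All of these steps are proved below.

\section{Problem Setting}

We call the agents arms, and index them by $[K]=\{1,\dots,K\}$ so that $1\ge\mu_1\ge\dots\ge\mu_K$. In each round the learner gives the arms nonnegative shares with sum at most $C$. A share is \emph{sufficient} if it is at least the threshold $\theta_s$. The $n$-th time arm $i$ gets a sufficient share, it returns $X_{i,n}$, where the $X_{i,n}\sim\mathrm{Bernoulli}(\mu_i)$ are independent. An arm with an insufficient share returns $0$. The learner sees the returns, but does not know $\theta_s\in(0,C]$, the means, or their order.

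At most $M=\min\{\lfloor C/\theta_s\rfloor,K\}$ shares can be sufficient at once. As in \cite[Theorem~2]{VH}, we assume throughout that
\[
M<K,\qquad \mu_M>\mu_{M+1},\qquad \mu_K\ge\epsilon>0,
\]
where $\epsilon$ is known. The \emph{gap} of an allocation is $\mu_1+\dots+\mu_M$ minus the sum of the means of the arms with sufficient shares. The largest possible gap is $\Delta_m$, and the regret $\Regret_T$ is the sum of the gaps in the first $T$ rounds. We write
\[
d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},
\]
with $1/d(p,1)=0$ for $p<1$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $M$ and $(\mu_1,\dots,\mu_K)$.

\subsection{Allocation Equivalent}

For $j\in[K]$, let $\Theta[j]=C/(K-j+1)$ be the share obtained by dividing the budget among $K-j+1$ arms. It is sufficient exactly when $j\ge j^\star:=K-M+1$. Giving $\Theta[j^\star]=C/M$ to each of the first $M$ arms is optimal, so the learner needs only $j^\star$ and not $\theta_s$. In \cite{VH}, $C/M$ is called an allocation equivalent of $\theta_s$.

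\section{Same Threshold for All Arms}

\subsection{Multiple-Play Multi-Armed Bandits}

Once $j^\star$ is known, each round consists of \emph{playing} a set $A$ of $M$ arms. The sets $[M]\setminus A$ and $A\setminus[M]$ have the same size, so the gap of $A$ equals
\begin{equation}\label{eq:gap}
\sum_{j\in[M]\setminus A}(\mu_j-\mu_M)+\sum_{i\in A\setminus[M]}(\mu_M-\mu_i).
\end{equation}
We therefore have to count the rounds that omit an arm with $\mu_j>\mu_M$, and the rounds that include an arm $i>M$. Arms tied with arm $M$ cost nothing.

\noindent\textbf{Lower bound:} The coefficient of $\log T$ in \eqref{eq:source} is
\[
c^\star=\sum_{i>M}\frac{\mu_M-\mu_i}{d(\mu_i,\mu_M)} .
\]
By \cite[Theorem~3.1]{AVW}, a multiple-play policy whose expected regret is $o(T^a)$ for every instance and every $a>0$ satisfies $\liminf_T\E[\Regret_T]/\log T\ge c^\star$. This explains the word ``optimal'' and is not used in our proofs.

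\subsection{Algorithm ONUM-ST}

We restate Algorithm~1 of \cite{VH}. Given $\delta\in(0,1)$, put
\[
W_\delta=\frac{\log(\log_2(K)/\delta)}{\log(1/(1-\epsilon))}.
\]
This quantity serves as a number of rounds, so we round it up to $W=\lceil W_\delta\rceil$.

Each arm has counters $S_i$ and $F_i$, initially $1$. To \emph{record} a return of arm $i$ is to increase $S_i$ by one if the return is $1$, and $F_i$ otherwise. In a \emph{round at index $j$}, the learner draws independent samples from $\mathrm{Beta}(S_i,F_i)$, $i\in[K]$, and gives $\Theta[j]$ to each of the $K-j+1$ arms with the largest samples. Only the returns of these arms can be recorded.

\noindent\textbf{Search:} Start with $l=0$ and $u=K$. While $u-l>1$, \emph{test} the index $j=l+\lceil(u-l)/2\rceil$ by running rounds at index $j$ until one of the following happens.
\begin{itemize}
\item Some arm returns $1$. Record all returns of this test and set $u=j$.
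\item $W$ rounds pass with only zeros (a \emph{timeout}). Discard the returns of this test and set $l=j$.
\end{itemize}

\noindent\textbf{After the search:} Run all further rounds at index $u$, recording the returns after each round.

\subsection{Analysis of ONUM-ST}\label{ssec:analysis}

Let $T_{\theta_s}$ be the length of the search, and let $G$ be the event that no test of an index $j\ge j^\star$ times out. Write $\PP_G$ and $\E_G$ for probability and expectation given $G$, and put $\kappa=1/\PP(G)$. Then $\E_G[Z]\le\kappa\E[Z]$ for every $Z\ge0$. The first lemma is routine and is proved in the Appendix.

\begin{lem}\label{lem:search}
We have $\PP(G)\ge1-\delta$, $\kappa=O(1)$, and
\[
\E_G[T_{\theta_s}]\le W_\delta\log_2(K)+O(1).
\]
On $G$, the search ends with $u=j^\star$, and the recorded returns are exactly those produced by sufficient shares.
\end{lem}

\noindent\textbf{The posterior of one arm:} Define the likelihood and the posterior tail of arm $i$ after $n\ge0$ rewards by
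\begin{align*}
\ell_{i,n}(v)&=\prod_{m=1}^n v^{X_{i,m}}(1-v)^{1-X_{i,m}},\\
Q_{i,n}(y)&=\int_y^1\ell_{i,n}(v)\,dv\Big/\int_0^1\ell_{i,n}(v)\,dv .
\end{align*}
The next two lemmas concern one arm of mean $\mu\in[0,1]$, so we drop the index $i$.

\begin{lem}\label{lem:odds}
If $0<y<\mu$, then
\begin{equation}\label{eq:under}
\sum_{n\ge0}\E\left[\frac{1-Q_n(y)}{Q_n(y)}\right]\le\frac7{(\mu-y)^3}.
\end{equation}
If $\mu<y<1$, then
\begin{equation}\label{eq:over}
\sum_{n\ge0}\E[Q_n(y)]\le\frac7{(y-\mu)^3}.
\end{equation}
\end{lem}

\begin{proof}
Let $I$ be the middle third of $[y,\mu]$, and let $h=(\mu-y)/3$ be its length. By Cauchy--Schwarz, $h^2\le\int_I\ell_n\cdot\int_I1/\ell_n$. Hence
\[
\frac{1-Q_n(y)}{Q_n(y)}\le\frac{\int_0^y\ell_n}{\int_I\ell_n}
\le\frac1{h^2}\int_0^y\!\!\int_I\frac{\ell_n(a)}{\ell_n(v)}\,dv\,da .
\]
The integrand is a product of $n$ independent nonnegative factors, each with mean
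\[
\frac{\mu a}{v}+\frac{(1-\mu)(1-a)}{1-v}=1-\frac{(v-a)(\mu-v)}{v(1-v)}\le1-4h^2 .
\]
The domain of integration has area at most $h$. So the sum in \eqref{eq:under} is at most $h^{-1}\sum_n(1-4h^2)^n=1/(4h^3)\le7/(\mu-y)^3$.

For $y>\mu$, exchanging zeros and ones gives the corresponding bound for $Q_n(y)/(1-Q_n(y))$, which implies \eqref{eq:over}.
\end{proof}

\begin{lem}\label{lem:tail}
Let $0<\mu<y<1$, $0<s<1$ and $\Lambda\ge1$. Then $\rho_s(y):=\mu^{1-s}y^s+(1-\mu)^{1-s}(1-y)^s$ is less than $1$, and
\[
\sum_{n\ge0}\PP_G\{Q_n(y)>1/\Lambda\}\le\frac{\kappa+s\log\Lambda}{1-\rho_s(y)} .
\]
\end{lem}

\begin{proof}
The weighted AM--GM inequality gives $\rho:=\rho_s(y)<1$. Since $\log\ell_n$ is concave,
\[
\frac{\ell_n(y+v)}{\ell_n(y)}\le\frac{\ell_n(\mu+v)}{\ell_n(\mu)}\qquad(0\le v<1-y).
\]
Integrating over $v$ gives $Q_n(y)\le\ell_n(y)/\ell_n(\mu)$. The $s$-th power of this ratio has mean $\rho^n$. By Markov's inequality, the $n$-th term of the sum is at most
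\[
\min\{1,\kappa\Lambda^s\rho^n\}\le\frac1{1-\rho}\int_{\rho^{n+1}}^{\rho^n}\min\{1/v,\kappa\Lambda^s\}\,dv .
\]
These integrals add up to $1+\log(\kappa\Lambda^s)\le\kappa+s\log\Lambda$.
\end{proof}

\noindent\textbf{Counting plays:} We now work on $G$ and number the rounds \emph{after} the search by $t=1,2,\dots$. Let $\hmu_{t,i}$ be the sample of arm $i$ in round $t$, and let $\lambda_t$ be the $M$-th largest sample. Almost surely the samples are distinct, and the set played is $A_t=\{i:\hmu_{t,i}\ge\lambda_t\}$.

Let $\PP_t$ denote probability given the whole history before round $t$. This history determines $G$. Let $N_i(t)$ count the returns of arm $i$ recorded so far, including those from the search. Under $\PP_t$ the samples are independent, and by Lemma~\ref{lem:search},
\[
q_{t,i}(y):=\PP_t\{\hmu_{t,i}>y\}=Q_{i,N_i(t)}(y).
\]
Each play of arm $i$ increases $N_i$ by one. So if $f_n\ge0$ is a function of $X_{i,1},\dots,X_{i,n}$ for each $n$, then $\sum_{t:\,i\in A_t}f_{N_i(t)}\le\sum_nf_n$. Taking expectations,
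\begin{equation}\label{eq:charge}
\sum_{t\ge1}\E_G\big[f_{N_i(t)}\,\PP_t\{i\in A_t\}\big]\le\sum_{n\ge0}\E_G[f_n].
\end{equation}
Each of the next three lemmas proves an inequality for one round and sums it by \eqref{eq:charge}.

\begin{lem}\label{lem:cutoff}
For any arm $j$ and $0<y<\mu_j$,
\begin{equation}\label{eq:pivot}
\sum_{t\ge1}\PP_G\{\hmu_{t,j}\le y,\ \lambda_t\le y\}\le\frac{7\kappa}{(\mu_j-y)^3}.
\end{equation}
Consequently, for $0<y<\mu_M$,
\begin{equation}\label{eq:cutoff}
\sum_{t\ge1}\PP_G\{\lambda_t\le y\}\le\frac{7\kappa M}{(\mu_M-y)^3}.
\end{equation}
\end{lem}

\begin{proof}
Fix $t$, and let $D_j$ be the event that fewer than $M$ arms other than $j$ have samples above $y$. Then
\begin{equation}\label{eq:D}
\{\hmu_{t,j}\le y,\ \lambda_t\le y\}=\{\hmu_{t,j}\le y\}\cap D_j ,
\end{equation}
while arm $j$ is played on $\{\hmu_{t,j}>y\}\cap D_j$. With $q=q_{t,j}(y)$, independence shows that the event \eqref{eq:D} has $\PP_t$-probability
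\[
(1-q)\,\PP_t(D_j)\le\frac{1-q}{q}\,\PP_t\{j\in A_t\}.
\]
Now \eqref{eq:charge} and \eqref{eq:under} give \eqref{eq:pivot}. If $\lambda_t\le y$, then $\hmu_{t,j}\le y$ for some $j\le M$, so \eqref{eq:cutoff} follows by a union bound.
\end{proof}

\begin{lem}\label{lem:strong}
If $\mu_j>\mu_M$, then $\sum_{t\ge1}\PP_G\{j\notin A_t\}=O(1)$.
\end{lem}

\begin{proof}
Put $z=(\mu_j+\mu_M)/2$ and $B=\{M,\dots,K\}$. Only $M-1$ arms lie outside $B$, and $j$ is one of them. So the arm with the largest sample in $B$ is always played, and at least two arms of $B$ are played when $j$ is not. Thus $j\notin A_t$ implies that either $\hmu_{t,j}<\lambda_t\le z$, or two samples in $B$ exceed $z$. The first case contributes $O(1)$ by \eqref{eq:pivot}.

For the second case, let $w_k$ be the $\PP_t$-probability that arm $k\in B$ has the largest sample in $B$ and that this sample exceeds $z$. Then
\[
w_k\le q_{t,k}(z)\qquad\text{and}\qquad w_k\le\PP_t\{k\in A_t\}.
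\]
Some sample in $B$ exceeds $z$ with probability $w=\sum_{k\in B}w_k$. Given the first index at which this happens, it happens at a later index with probability at most $w$, by independence. So the second case has probability at most $w^2$, and by Cauchy--Schwarz,
\[
w^2\le K\sum_{k\in B}w_k^2\le K\sum_{k\in B}q_{t,k}(z)\,\PP_t\{k\in A_t\}.
\]
By \eqref{eq:charge} and \eqref{eq:over}, this case contributes at most $7\kappa K^2/(z-\mu_M)^3$.
\end{proof}

\begin{lem}\label{lem:weak}
If $i>M$ and $T\ge2$, then
\[
\sum_{t=1}^T\PP_G\{i\in A_t\}\le\frac{\log T}{d(\mu_i,\mu_M)}+O\big(\sqrt{\log T}\big).
\]
\end{lem}

\begin{proof}
Put $L=\sqrt{\log T}$ and $\eta=e^{-L}$, and take the two levels
\[
x=(\mu_i+\mu_M)/2,\qquad y=\mu_M-\eta .
\]
We may assume that $T$ is large, so that $L>1$ and $x<y$. Abbreviate $q_{t,i}$ to $q$.

If arm $i$ is played, then $\lambda_t\le\hmu_{t,i}$. By \eqref{eq:D}, the $\PP_t$-probability that it is played with a sample in $(x,y]$ is therefore at most
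\begin{align*}
(q(x)-q(y))\,\PP_t(D_i)&\le q(x)(1-q(y))\,\PP_t(D_i)\\
&\le q(x)\,\PP_t\{\lambda_t\le y\}.
\end{align*}
Adding the cases $\hmu_{t,i}>y$ and $\hmu_{t,i}\le x$, we get
\[
\PP_t\{i\in A_t\}\le q(y)+q(x)\,\PP_t\{\lambda_t\le y\}+\PP_t\{\lambda_t\le x\}.
\]
By \eqref{eq:cutoff}, the rounds $t\le T$ in which $q(y)\le1/T$ and $q(x)\le\eta^3$ contribute at most
\[
1+7\kappa M+7\kappa M/(\mu_M-x)^3=O(1)
\]
expected plays. For the other rounds, apply \eqref{eq:charge} with $f_n$ the indicator that $Q_{i,n}(y)>1/T$ or $Q_{i,n}(x)>\eta^3$. Lemma~\ref{lem:tail}, used with $s=1/L$ at $y$ and with $s=1/2$ at $x$, bounds their contribution by
\[
\frac{\kappa+L}{1-\rho_{1/L}(y)}+\frac{\kappa+3L/2}{1-\rho_{1/2}(x)} .
\]
The second fraction is $O(L)$, because $x$ does not depend on $T$.

Suppose that $\mu_M<1$. Taylor expansion in $s$ gives $1-\rho_s(y)=s\,d(\mu_i,y)+O(s^2)$, uniformly for $y\in[x,\mu_M]$. Also $d(\mu_i,y)=d(\mu_i,\mu_M)+O(\eta)$ and $\eta\le1/L$. So the first fraction equals
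\[
\frac{L(\kappa+L)}{d(\mu_i,\mu_M)+O(1/L)}=\frac{L^2}{d(\mu_i,\mu_M)}+O(L).
\]
If $\mu_M=1$, then $(1-y)^{1/L}=1/e$. Hence $\rho_{1/L}(y)$ tends to $\mu_i+(1-\mu_i)/e<1$, and the first fraction is $O(L)$.
\end{proof}

\noindent\textbf{Regret bounds:} Let $\Regret_T^s$ be the regret in the $T$ rounds that follow the search. The next two results are Theorems~1 and~2 of \cite{VH}, with a smaller remainder.

\begin{thm}\label{thm:after}
For $T\ge2$,
\[
\E[\Regret_T^s\mid G]\le c^\star\log T+O\big(\sqrt{\log T}\big).
\]
\end{thm}

\begin{proof}
Sum \eqref{eq:gap} with $A=A_t$ over $t\le T$. Apply Lemma~\ref{lem:strong} to the first sum and Lemma~\ref{lem:weak} to the second.
\end{proof}

\begin{thm}\label{thm:main}
Let $\mu_K\ge\epsilon>0$, $\mu_M>\mu_{M+1}$ and $\delta\in(0,1)$. The event $G$, on which ONUM-ST finds the allocation equivalent, has probability at least $1-\delta$. For all $T\ge2$,
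\begin{multline*}
\E[\Regret_T\mid G]\le W_\delta\log_2(K)\Delta_m+O\big(\sqrt{\log T}\big)\\
+\sum_{i>M}\frac{(\mu_M-\mu_i)\log T}{d(\mu_i,\mu_M)},
\end{multline*}
and the implied constant does not depend on $\delta$ or $\epsilon$.
\end{thm}

\begin{proof}
Gaps lie in $[0,\Delta_m]$, so $\Regret_T\le\Delta_mT_{\theta_s}+\Regret_T^s$. Apply Lemma~\ref{lem:search} and Theorem~\ref{thm:after}.
\end{proof}

\begin{cor}\label{cor:opt}
Fix $\alpha>0$ and set $\delta=T^{-(\log T)^{-\alpha}}$. Then, with a constant that also depends on $\epsilon$,
\[
\E[\Regret_T\mid G]\le c^\star\log T+O\big((\log T)^{1-\alpha}+\sqrt{\log T}\big).
\]
In particular, $\limsup_T\E[\Regret_T\mid G]/\log T\le c^\star$.
\end{cor}

\begin{proof}
In Theorem~\ref{thm:main}, $W_\delta=O(1+(\log T)^{1-\alpha})$.
\end{proof}

Corollary~1 of \cite{VH} states such a bound without the conditioning on $G$, but the conditioning cannot be dropped. Take $K=3$, $M=2$ and $\mu_1<1$. The first test is at $j^\star=2$, and it times out with probability at least $(1-\mu_1)^{2W}$. For the above $\delta$ we have $W=o(\log T)$, so this probability is $T^{-o(1)}$. After such a timeout the algorithm serves one arm forever and loses at least $\mu_2$ per round. Hence $\E[\Regret_T]\ge T^{1-o(1)}$. The asymptotic optimality of ONUM-ST should thus be understood as in Corollary~\ref{cor:opt}.

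\section{Conclusion and Future Extensions}

The regret bound for ONUM-ST follows from two likelihood-ratio estimates for a single arm and three inequalities for a single round. If the search is omitted and $\kappa=1$, the same argument proves the regret bound $c^\star\log T+O(\sqrt{\log T})$ for the multiple-play Thompson Sampling of \cite{KHN}.

With unequal thresholds the arms are chosen by solving a knapsack problem, and no single cutoff $\lambda_t$ describes the set played. Lemmas~\ref{lem:odds} and~\ref{lem:tail} do not depend on the selection rule, so they may help to simplify that case too.

\appendix

\noindent\textbf{Proof of Lemma~\ref{lem:search}.}
A test replaces $u-l$ by $\lceil(u-l)/2\rceil$ if it sees a $1$, and by $\lfloor(u-l)/2\rfloor$ if it times out. So there are at most $r=\lceil\log_2K\rceil$ tests and at most $\log_2K$ timeouts.

A test with $j<j^\star$ always times out, and on $G$ no other test does. Hence on $G$ the inequalities $l<j^\star\le u$ persist, the search ends with $u=j^\star$, and exactly the returns from sufficient shares are recorded.

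Every test has $j<K$ and so serves at least two arms. Given the past, a test with $j\ge j^\star$ therefore times out with probability at most $(1-\epsilon)^{2W}\le(\delta/\log_2K)^2$. Since $r\le(\log_2K)^2$ for every integer $K\ge2$, a union bound gives $\PP(G)\ge1-\delta$.

Each round of a test with $j\ge j^\star$ produces a $1$ with conditional probability at least $\mu_K$. It follows that $\PP(G)\ge\mu_K^r$, so $\kappa=O(1)$. It also follows that these tests take at most $r/\mu_K$ rounds in total, in expectation. The other tests all time out, and so take at most $W\log_2K$ rounds. Therefore
\[
\E_G[T_{\theta_s}]\le(W_\delta+1)\log_2K+\kappa r/\mu_K ,
\]
which is $W_\delta\log_2(K)+O(1)$.\hfill$\square$

\end{document}
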